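# Relaxation of large random Lotka-Volterra systems with vanishing species: a $t^{-3}$ law for GOE and Wishart interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large Lotka-Volterra system with moderate random interactions converges to an equilibrium at which a positive proportion of its $N$ species vanish. We determine how fast. The interaction matrix is a GOE or Gaussian Wishart matrix whose limiting norm is less than one. The growth rates are bounded and nonnegative, with a nontrivial limiting distribution, and the initial abundances are bounded above and below; neither depends on the matrix. Throughout the range $1\ll t\ll N$, the mean squared distance to the equilibrium is equivalent in probability to a constant times $t^{-3}$. The constant is explicit and does not depend on the initial state. At times of order $N$ the rescaled distance becomes random, and we express its limit through a Poisson process. The spectral gap of the Jacobian at the equilibrium, multiplied by $N$, converges to an exponential law.

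## 1. Introduction

**Relaxation of a large Lotka-Volterra system.** Consider the Lotka-Volterra (LV) system

$$\frac{dx_N}{dt}(t)=x_N(t)\odot\big(r_N-(I_N-\Sigma_N)x_N(t)\big),\qquad x_N(0)\in(0,\infty)^N. \tag{1}$$

Here $x_N(t)$ lists the abundances of $N$ species, $r_N$ lists their growth rates, $\Sigma_N$ is a random symmetric interaction matrix, and $\odot$ is the componentwise product. When $\|\Sigma_N\|<1$, all trajectories converge to one equilibrium $x_N^\star$ [17]. For GOE and Wishart matrices, Akjouj, Hachem, Maïda and Najim [1] proved that the empirical distribution of $x_N^\star$ converges to a mixture of truncated Gaussian laws. This confirmed predictions of Bunin [6] and Galla [9], and has since been extended to other ensembles, see [10].

That description lets $t\to\infty$ before $N\to\infty$, and does not say how long one must wait to see it. In this article we compute $\|x_N(t)-x_N^\star\|$ to leading order when $t$ and $N$ are both large.

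For deterministic symmetric competition models, Cai, Jabin and Liu [8] obtain algebraic upper bounds by entropy methods, and exponential convergence under a strict sign condition. In our setting, entropy alone gives the upper bound $t^{-2}$ on the mean squared distance (Lemma 7), and the exponential rate turns out to vanish as $N\to\infty$.

The other related results that we know of are not rigorous. Opper and Diederich [13] study the linearized dynamics of the survivors. Stone [15] relates the return rate of a system without vanishing species to its smallest abundance. Arnoulx de Pirey and Bunin [2] show that species with nearly zero growth rate govern the onset of chaos, and they list relaxation in the fixed point phase among directions for further study. For a related flow, Nishiyama and Imaizumi [12] argue that arbitrarily slow coordinates make the convergence subexponential. To our knowledge, the relaxation law below and its Poisson regime are new.

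**Marginal species.** The limit law of [1] has a positive density just above its atom at zero. This suggests the following picture. A species that barely survives or barely vanishes obeys a logistic equation $\dot x=x(h-ux)$ with $h$ small, where $u<1$ accounts for the feedback of the community. At time $t$, the species with $|h|\lesssim1/t$ are still at distance of order $1/t$ from their limit. There are about $N/t$ of them, so they contribute $Nt^{-3}$ to the squared distance. They also displace the abundant species, which multiplies this contribution by a constant $\Lambda>1$. When $t$ is of order $N$, only a bounded number of marginal species remain.

**Conditioning on the equilibrium.** To prove this picture we need estimates on a time interval that grows with $N$, for a set of species that depends on $\Sigma_N$. We first condition on the equilibrium, which makes this set deterministic. We use Gaussian conditioning, as in [5], and a formula of Kac-Rice type, as used by Ros et al. [14] to count LV equilibria. Transferring properties from a model conditioned on a critical point is an idea from spin glass theory [11, 16].

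We then run a cavity argument along the whole trajectory. It rests on the fact that (1) is a mirror flow (see for instance [4]), and is nonexpansive in logarithmic coordinates for a suitable norm.

**Random matrix models and perspectives.** We treat both Gaussian models of [1], for all the interaction strengths for which the limit law is established there. The proof uses symmetry and Gaussianity. We make no claim for non-Gaussian or non-symmetric matrices, or when the limiting norm of $\Sigma_N$ is at least one.

**Outline of the article.** Section 2 states the results. Section 3 proves them for the GOE, and Section 4 for Wishart matrices. Three technical lemmas are proved in the appendix.

**Main notations.** The index $N$ is usually dropped. Functions act on vectors componentwise, $a_\pm=\max(\pm a,0)$, and $(e_i)$ is the canonical basis. Subvectors and submatrices are written $x_K$ and $M_{JK}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\mu^x=\frac1N\sum_i\delta_{x_i}$. The constant $C$ may change from line to line, but never depends on $N$, on time or on the species. A nonnegative random variable $\xi$ is *sub-Gaussian* if $\|\xi\|_{L^p}\le C\sqrt p$ for all $p\ge2$.

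## 2. Problem statement, assumptions, and main results

### 2.1. Equilibrium and spectral gap

Put $M=I-\Sigma$. If $\|\Sigma\|<1$, the equation

$$z=\Sigma z_++r \tag{2}$$

has a unique solution $z=z(\Sigma)$, by contraction, and $x^\star=z_+$ [1, Section 3.3]. Set

$$w=z_-,\qquad S=\{i:z_i>0\},\qquad y(t)=x(t)-x^\star .$$

Then (1) reads

$$\frac d{dt}\log x=-w-My. \tag{3}$$

The Jacobian of (1) at $x^\star$ is $-\operatorname{diag}(w)-\operatorname{diag}(x^\star)M$. Its eigenvalues are real, and we denote the largest by $-\lambda_N$. The event $\{\|\Sigma\|\ge1\}$ will have vanishing probability; on it, all these quantities are set to zero.

**Assumption 1.** The vectors $r_N$ and $x_N(0)$ are deterministic. For some constant $C_0$,

$$0\le r_i\le C_0,\qquad 1/C_0\le x_i(0)\le C_0 .$$

Moreover, $\mu^{r_N}$ converges weakly to the law of a random variable $\bar r$ which is not a.s. zero.

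By conditioning, the results extend to random vectors that are independent of $\Sigma_N$ and satisfy this assumption almost surely. Below, $\bar Z$ is a standard Gaussian variable independent of $\bar r$.

### 2.2. The GOE case

**Assumption 2.** $\Sigma_N=A_N/(\kappa\sqrt N)$ with $\kappa>2$, where $A_N$ is symmetric with independent $\mathcal N(0,1+\delta_{ij})$ entries for $i\le j$.

By [1, Theorem 1], the system

$$\kappa=\delta+\frac\gamma\delta,\qquad \sigma^2=\frac1{\delta^2}\,\mathbb E(\sigma\bar Z+\bar r)_+^2,\qquad \gamma=\mathbb P(\sigma\bar Z+\bar r>0)$$

has a unique solution $(\delta,\sigma,\gamma)\in(1/\sqrt2,\infty)\times(0,\infty)\times(0,1)$. Define

$$\bar h=\sigma\bar Z+\bar r,\qquad u=\frac\delta\kappa,\qquad \Lambda=\frac{\delta^2}{\delta^2-\gamma}. \tag{4}$$

Gaussian integration by parts gives $\mathbb E\bar h_+^2=\sigma^2\gamma+\mathbb E\,\bar r\bar h_+$, so that $\delta^2>\gamma$. The same theorem states that, almost surely,

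$$\mu^{x^\star}\text{ converges weakly to the law of }\bar h_+/u. \tag{5}$$

Let $p_0>0$ be the density of $\bar h$ at zero, and put $h_i=ux_i^\star-w_i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\to\infty$.*

*(i) If $t=t_N\to\infty$ and $t_N/N\to0$, then, in probability,*

$$\frac{t^3}N\,\|x(t)-x^\star\|^2\longrightarrow\Big(\frac{2\pi^2}3-4\zeta(3)\Big)\frac{\Lambda p_0}{u^2},\qquad\quad \frac{t^2}N\sum_{i\notin S}x_i(t)\longrightarrow\frac{\pi^2p_0}{6u}.$$

*(ii) The point process $\sum_i\delta_{Nh_i}$ converges in law to a Poisson process $\mathcal X$ of intensity $p_0$ on $\mathbb R$. Jointly with this, for each fixed $s>0$,*

$$N^2\,\|x(sN)-x^\star\|^2\ \xrightarrow{\ \mathcal L\ }\ \frac\Lambda{u^2}\sum_{a\in\mathcal X}\frac{a^2}{(e^{s|a|}-1)^2}.$$

*(iii) For every $a\ge0$, $\ \mathbb P(N\lambda_N>a)\to e^{-2p_0a}$.*

**Remark 1.** In (i), $t_N$ may grow arbitrarily slowly. A diagonal argument therefore gives the same limits when $N\to\infty$ first and $t\to\infty$ afterwards.

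**Remark 2.** The squared distance is not carried by the marginal species alone. The factor $\Lambda$ is due to the other survivors, which account for the fraction $1-1/\Lambda=\gamma/\delta^2$ of it; see (23) and Lemma 5.

**Remark 3.** The matrix $M$ is uniformly positive definite, yet by (iii) the eventual exponential rate of return is of order $1/N$ and remains random in the limit.

### 2.3. The Wishart case

**Assumption 3.** $\Sigma_N=B_N^\top B_N/(\kappa P)$, where $B_N$ is a $P\times N$ matrix with independent $\mathcal N(0,1)$ entries, $N/P\to c\in(0,\infty)$, and $\kappa>(1+\sqrt c)^2$.

By [1, Theorem 2], the system

$$\kappa=(\delta+c\gamma)\Big(1+\frac1\delta\Big),\qquad \tau^2=\frac c{\delta^2}\,\mathbb E(\tau\bar Z+\bar r)_+^2,\qquad\gamma=\mathbb P(\tau\bar Z+\bar r>0)$$

has a unique solution in $(\sqrt{c/2},\infty)\times(0,\infty)\times(0,1)$, and (5) holds with

$$\bar h=\tau\bar Z+\bar r,\qquad u=\frac\delta{1+\delta},\qquad\Lambda=\frac{\delta^2}{\delta^2-c\gamma}. \tag{6}$$

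Integration by parts now gives $\delta^2>c\gamma$.

**Theorem 2.** *Under Assumptions 1 and 3, the three conclusions of Theorem 1 hold, with (6) in place of (4) and with $p_0$ and $h_i$ defined accordingly.*

## 3. Proof of Theorem 1

### 3.1. Outline of the proof

Throughout, $t=t_N\to\infty$ with $t=O(N)$, and $N$ is large. We fix constants such that $\lim\|\Sigma_N\|<\rho_0<\rho_1<\rho<1$.

*Step 1.* In Section 3.2, we reduce the problem to a model in which $z$ is deterministic.

*Step 2.* In Section 3.3, we identify $u$ and $\Lambda$ through a Schur complement, and find the statistics of the $h_i$ near zero.

*Step 3.* In Section 3.4, we compare each species with a logistic curve. This gives the upper bound $t^{-3+\varepsilon}$.

*Step 4.* In Section 3.5, we obtain the exact profile of most marginal species, and use an energy identity to control the whole vector. Section 3.6 concludes.

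### 3.2. Conditioning on the equilibrium

The following lemma is proved in Appendix A.1.

**Lemma 1.** *There are events $\mathcal A_N\subset\{\|\Sigma\|\le\rho\}$, of probability tending to one, on which $N/C\le\|z_+\|^2\le\|z\|^2\le CN$, and such that*

$$\mathbb P(\mathcal A_N,\ |z_i|\le a)\le Ca\qquad\text{for all }i\text{ and all }a>0 .$$

*Moreover, $\mathbb P(\|z\|_\infty\le\log N)\to1$.*

Together with (5), this gives, in probability,

$$\frac{|S|}N\to\gamma,\qquad \frac1N\#\{i:0<h_i\le\varepsilon\}\to\mathbb P(0<\bar h\le\varepsilon). \tag{7}$$

Markov's inequality and a union bound over dyadic $a$ show that, with probability at least $1-C/L-o(1)$,

$$\#\{i:|z_i|\le a\}\le LNa\log^2(e/a)\ \ \text{ for all }a\in(0,1],\qquad \sum_i\frac1{(1+t|z_i|)^2}\le\frac{LN}t. \tag{8}$$

Whenever (8) is assumed, $L$ is fixed and constants may depend on it.

Now let $z$ be a deterministic vector with $z_+\ne0$. Put

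$$v=\frac{z_+}{\|z_+\|},\qquad g=\frac{z-r}{\|z_+\|},\qquad\alpha=v^\top g,\qquad\Pi=I-vv^\top .$$

Equation (2) says that $\Sigma v=g$. The vector $\Sigma v$ is Gaussian with covariance $(I+vv^\top)/(\kappa^2N)$, and is independent of $\Pi\Sigma\Pi$. Hence, given $\Sigma v=g$, the matrix $\Sigma$ has the law of

$$\Sigma^z=\Pi W\Pi+R_z,\qquad R_z=gv^\top+vg^\top-\alpha vv^\top, \tag{9}$$

where $W$ is a copy of $\Sigma$. The density $f(z)$ of $\Sigma z_+$ at the point $z-r$ satisfies

$$\log f(z)=\mathrm{const}-N\log\|z_+\|-\frac{\kappa^2N}2\Big(\|g\|^2-\frac{\alpha^2}2\Big). \tag{10}$$

Let $D_z=\det\big((I-\Sigma^z)_{SS}\big)$ and $\bar D_z=D_z1_{\{\|\Sigma^z\|\le\rho\}}$.

**Lemma 2.** *For almost every $r\in(0,\infty)^N$, and every measurable $\Phi\ge0$ that vanishes when $\|\Sigma\|\ge1$,*

$$\mathbb E\,\Phi(\Sigma,z(\Sigma))=\int f(z)\,\mathbb E\big[D_z\,\Phi(\Sigma^z,z)\big]\,dz .$$

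*Proof.* For fixed $\Sigma$ with $\|\Sigma\|<1$, the map $z\mapsto r=z-\Sigma z_+$ is a piecewise linear bijection with Jacobian $\det M_{SS}$. Integrate the left side against a test function of $r$, change variables from $r$ to $z$, and disintegrate the law of $\Sigma$ with respect to $\Sigma z_+$. The result is the integral of the right side against the same test function. A countable determining family of functions $\Phi$ gives a common null set. ∎

We may assume that $r_N$ lies outside this null set. Indeed, by Lemma 1, almost surely on $\mathcal A_N$ no coordinate of $z$ vanishes. For fixed $N$, the quantities $z$, $S$, $x(t_N)$ and $\lambda_N$ are then continuous in $r$. A sufficiently small perturbation of $r_N$ therefore changes none of the limits in the theorem.

Call a deterministic sequence $z=z_N$ with nonzero coordinates *regular* if

$$\frac NC\le\|z_+\|^2\le\|z\|^2\le CN,\qquad\|z\|_\infty\le\log N,\qquad\frac{|S|}N\to\gamma,$$

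and $\mathbb P(\|\Sigma^z\|\le\rho')\to1$ for some $\rho'<\rho$.

A *move* replaces one coordinate lying in $[-1,1]$ by another nonzero value in $[-1,1]$. On $\{\|W\|\le1\}$, a move changes $\Sigma^z$ by a matrix of bounded rank and of norm $O(N^{-1/2})$. Hence $O(\log N)$ moves preserve regularity.

**Lemma 3.**

*(i) If $z$ is regular, then $\mathbb E\bar D_z^2\le C(\mathbb E\bar D_z)^2$.*

*(ii) There are sets $\mathcal G_N$ with $\mathbb P(z(\Sigma)\in\mathcal G_N)\to1$ such that all sequences $z_N\in\mathcal G_N$ are regular, with the same constants.*

*(iii) Suppose that a property of $(\Sigma^z,z)$ holds with probability tending to one, for every $L$ and every regular sequence satisfying (8). Then it holds for $(\Sigma,z(\Sigma))$ with probability tending to one.*

The proof is in Appendix A.2. We call *conditioned model* the one in which $z$ is regular and $M=I-\Sigma^z$.

### 3.3. Statistics of the marginal species

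Let $K\subset\{1,\dots,N\}$ and $J=K^c$. Given $W_{JJ}$, the columns of $W_{JK}$ are independent centered Gaussian vectors. Their common covariance $\mathcal C$ satisfies

$$\|\mathcal C\|\le C/N\quad\text{on }\{\|W_{JJ}\|\le1\}. \tag{11}$$

For the GOE, $\mathcal C=I/(\kappa^2N)$, and we set $m_0=1$. These two values will change in Section 4.

**Lemma 4.** *In the conditioned model, there is a symmetric matrix $\bar M$ with $\bar M_{KK}=m_0I$ and $\bar M_{JK}=-W_{JK}$, whose block $\bar M_{JJ}$ is a function of $W_{JJ}$ and differs from $I-W_{JJ}$ by a matrix of bounded rank. It has the following properties.*

*(i) If $K=\{i\}$, then $\|M-\bar M\|\le N^{-1/2}(C|z_i|+\xi)$ on $\{\|W\|\le1\}$, with $\xi$ sub-Gaussian.*

*(ii) If $|z_j|\le1$ for all $j\in K$, then $\|M-\bar M\|=O_{\mathbb P}(\sqrt{|K|/N})$.*

*Proof.* With $Q(q)=qv^\top+vq^\top-(q^\top v)vv^\top$, we have $\Pi W\Pi=W-Q(Wv)$. Let $q$ be the vector $W_{JJ}v_J$ extended by zero, and set

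$$\bar M_{JJ}=\big(I-W+Q(q)-R_z\big)_{JJ}.$$

On $\{\|W\|\le1\}$ we have $\|Wv-q\|\le\|(Wv)_K\|+\|v_K\|$. Bounding also the rows of $Q(Wv)$ and $R_z$ indexed by $K$, we obtain

$$\|M-\bar M\|\le C\big(\|W_{KK}-(1-m_0)I\|+\|W_{KJ}v_J\|+\|v_K\|+\|g_K\|\big).$$

Both claims follow from (11), the bound $|v_i|+|g_i|\le C(1+|z_i|)/\sqrt N$, and the usual bound on the norm of the GOE block $W_{KK}$. ∎

**Lemma 5.** *In the conditioned model, let $K\subset\{j:|z_j|\le1\}$ with $|K|=o(N)$. Put*

$$F=S\setminus K,\qquad\Gamma=(M_{FF})^{-1}M_{FK},\qquad U=M_{KK}-M_{KF}\Gamma .$$

*There is a random variable $u_N$, converging to $u$ in probability, such that*

$$\|U-u_NI\|=O_{\mathbb P}\big(\sqrt{|K|/N}\big),\qquad\|I+\Gamma^\top\Gamma-\Lambda I\|=o_{\mathbb P}(1).$$

*Proof.* We may assume $K\ne\emptyset$, and replace $M$ by $\bar M$ thanks to Lemma 4. Condition on $W_{JJ}$, and let $Y$ be $(\bar M_{FF})^{-1}$ or its square. With probability tending to one, $\|Y\|\le C$ and $\|W_{JJ}\|\le\rho$.

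For a unit vector $b$, Bernstein's inequality shows that $b^\top W_{KF}YW_{FK}b$ deviates from $\operatorname{Tr}(\mathcal C_{FF}Y)$ by more than $a$ with probability at most $2e^{-N\min(a,a^2)/C}$. A union bound over a $1/4$-net of cardinality at most $9^{|K|}$ gives

$$\|W_{KF}YW_{FK}-\operatorname{Tr}(\mathcal C_{FF}Y)I\|=O_{\mathbb P}\big(\sqrt{|K|/N}\big).$$

Thus $U$ and $I+\Gamma^\top\Gamma$ are within this distance of scalar matrices. Since $\bar M_{FF}-(I-W_{FF})$ has bounded rank, the two scalars are, up to $O(1/N)$, the value and the derivative at $\lambda=1$ of

$$\lambda\longmapsto\lambda-1+m_0-\operatorname{Tr}\big(\mathcal C_{FF}(\lambda-W_{FF})^{-1}\big). \tag{12}$$

The set $F$ is deterministic and $|F|/N\to\gamma$. By Wigner's theorem [3], $|F|^{-1}\operatorname{Tr}(\lambda-W_{FF})^{-1}$ converges near $\lambda=1$, together with its derivative, to a function $m(\lambda)$ satisfying $\lambda=1/m+\gamma m/\kappa^2$. Hence (12) converges to $1/m$.

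With $d=\kappa/m$, we have

$$\kappa\lambda=d+\frac\gamma d,\qquad\Big(\frac1m\Big)'=\frac{d^2}{d^2-\gamma}.$$

This derivative is positive, so $d^2>\gamma$. The map $d\mapsto d+\gamma/d$ is injective on $\{d^2>\gamma\}$, and therefore $d(1)=\delta$. The two limits are thus $u$ and $\Lambda$. ∎

We return to the original model. Write $(n)_k=n(n-1)\cdots(n-k+1)$.

**Proposition 6.** *There are events $\mathcal B_N$, of probability tending to one, such that for every $k\ge1$ and every finite union $\mathcal I$ of bounded intervals,*

$$\Big(\frac tN\Big)^k\,\mathbb E\Big[1_{\mathcal B_N}\big(\#\{i:th_i\in\mathcal I\}\big)_k\Big]\longrightarrow(p_0|\mathcal I|)^k .$$

*Proof.* All events below are intersected with $\{\|\Sigma\|\le\rho\}$. By Lemma 2, the vector $h$ has on this event the density

$$p(h)=u^{-|S|}f(z)\,\mathbb E\bar D_z .$$

Fix $\varepsilon\in(0,u)$. Let $z$ be within $2\log N$ moves of $\mathcal G_N$. Let $z'$ differ from $z$ only in coordinate $i$, with $0<|h_i|,|h_i'|\le\varepsilon$. We claim that, uniformly,

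$$|\log p(h')-\log p(h)|\le C\varepsilon+o(1). \tag{13}$$

It is enough to prove this along arbitrary sequences of such pairs.

By (10), $\log f$ equals, up to a constant, $N$ times a smooth function of

$$\|z_+\|^2/N,\qquad\|z-r\|^2/N,\qquad z_+^\top(z-r)/N .$$

These three numbers stay in a compact subset of its domain and change by $O(\varepsilon/N)$. So $\log f$ changes by $O(\varepsilon)$.

Next, build $\Sigma^z$ and $\Sigma^{z'}$ from the same $W$. Their difference has bounded rank and vanishing norm. If $z_i$ and $z_i'$ have the same sign, it follows that $D_{z'}/D_z\to1$ in probability. If $z_i<0<z_i'$, the Schur determinant formula and Lemma 5 with $K=\{i\}$ give $D_{z'}/D_z\to u$. By Lemma 3(i), $\bar D_z/\mathbb E\bar D_z$ and $\bar D_{z'}/\mathbb E\bar D_{z'}$ are uniformly integrable. Hence $\mathbb E\bar D_{z'}/\mathbb E\bar D_z$ has the same limit as $D_{z'}/D_z$. This limit cancels the change in $u^{-|S|}$, which proves (13).

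Let $\mathcal B_N$ be the event that $z$ is within $\log N$ moves of $\mathcal G_N$. We may assume $|\mathcal I|>0$. For a set $K$ of $k$ indices, apply (13) $k$ times and integrate:

$$\begin{aligned}e^{-Ck\varepsilon-o(1)}\,\mathbb P\big(z\in\mathcal G_N,\ h_K\in(0,\varepsilon]^k\big)&\le\Big(\frac{t\varepsilon}{|\mathcal I|}\Big)^k\,\mathbb P\big(\mathcal B_N,\ th_K\in\mathcal I^k\big)\\&\le e^{Ck\varepsilon+o(1)}\,\mathbb P\big(h_K\in(0,\varepsilon]^k\big).\end{aligned}$$

Sum over $K$, use (7) and bounded convergence, and let $\varepsilon\to0$. ∎

### 3.4. Bounds along the trajectory

For $i\in S$, put $\omega_i=\log(x_i/x_i^\star)$. We use the classical entropy and energy

$$H=\sum_iH_i,\qquad H_i=y_i-x_i^\star\omega_i\ge0,\qquad G=y^\top My+2w^\top x,$$

where $H_i=x_i$ for $i\notin S$. By (3),

$$\dot H=-y^\top My-w^\top x,\qquad\dot G=-2\sum_ix_i\,(w+My)_i^2\le0. \tag{14}$$

The next lemma is deterministic and is proved in Appendix A.3.

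**Lemma 7.** *Consider (3) in dimension at most $N$, with $M$ symmetric and $\|I-M\|\le\rho$. Suppose that $\|z\|^2\le CN$, that the first bound in (8) holds, and that $x(0)$ is as in Assumption 1. Then, for all $s\ge0$,*

$$H(s)\le CN,\qquad G(s)\le\frac{CN}{(1+s)^2},\qquad\int_0^s\|y\|\le C\sqrt{N\log(1+s)} .$$

To improve on this, we must show that few survivors are driven far below their final abundance, since such species would recover slowly.

**Proposition 8.** *In the conditioned model, assume (8). There is an event $\Omega$, of probability tending to one, with the following property. For each horizon $\bar t\in[2,N^2]$ and each $i$, there is a sub-Gaussian $\xi_i$ such that, with*

$$\Xi_i=(C|z_i|+\xi_i)\sqrt{\log\bar t},$$

*the following hold on $\Omega$ for all $s\le\bar t$:*

*(a) $x_i(s)\ge x_i^\star e^{-\Xi_i}$;*

*(b) $x_i(s)\le e^{\Xi_i-sw_i}$ if $i\notin S$;*

*(c) $x_i(s)\ge e^{-\Xi_i}/(C(1+s))$ if $s|z_i|\le1$.*

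*Proof.* Fix $i$. Take $\bar M$ from Lemma 4 with $K=\{i\}$, and let $S'=S\setminus\{i\}$. Define $\chi=(\bar M_{S'S'})^{-1}W_{S'i}$, extended by zero, and $\psi=e_i+\chi$. Then

$$\bar M\psi=u_ie_i+\nu,$$

where $u_i$ is a scalar and $\nu$ is supported on $J\setminus S$.

Let $\Omega_i=\{\|W_{JJ}\|\le1,\ \|I-\bar M_{JJ}\|\le\rho\}$. On this event and given $W_{JJ}$, the coordinates of $\chi$ and $\nu$ are centered Gaussian variables of variance at most $C/N$.

Let $\Omega$ be the event that $\|W\|\le1$, that $\|I-M\|\le\rho$, and that for every $i$,

$$\|I-\bar M\|\le\rho,\qquad\|\chi\|_\infty+\|\nu\|_\infty\le N^{-1/4}.$$

By regularity, Lemma 4(i) and a union bound, $\mathbb P(\Omega)\to1$. On $\Omega\subset\Omega_i$ we have $\|\chi\|\le C$ and $u_i=\psi^\top\bar M\psi\in[1-\rho,1]$.

*The comparison trajectory.* Let $x'$ solve (3) on $J$, with data $\bar M_{JJ}$, $z_J$ and $x_J(0)$. It is a function of $W_{JJ}$, and Lemma 7 applies to it on $\Omega_i$. Put $y'=x'-x_J^\star$, extended by $y_i'=0$.

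Let $\tilde x=x_i^\star+\tilde y$ solve the logistic equation

$$\frac d{ds}\log\tilde x=-w_i-u_i\tilde y,\qquad\tilde y(0)=1 .$$

Then $\tilde y>0$ and $\frac d{ds}\tilde y\le-u_i\tilde y^2$. Hence $\tilde y(s)\le C/(1+s)$ and $\tilde Y(s):=\int_0^s\tilde y\le C\log(1+s)$.

Define

$$\ell_i=\log(x_i/\tilde x),\qquad\ell_j=\log(x_j/x_j')+\tilde Y\nu_j\quad(j\in J).$$

A direct computation gives

$$\dot\ell=-M(y-y'-\tilde y\psi)+q,\qquad q=(\bar M-M)(y'+\tilde y\psi)+(W_{iJ}y'_J)\,e_i .$$

Therefore $\mathcal V=(\ell^\top M^{-1}\ell)^{1/2}$ satisfies

$$\frac12\frac d{ds}\mathcal V^2\le-\sum_j\ell_j\,(y-y'-\tilde y\psi)_j+C\|q\|\,\mathcal V. \tag{15}$$

*The terms of the sum.* Put $\theta=(1+s)^{-1/2}$ and $E_s=\{j\in S':x_j'(s)<\theta\}$. We bound $-\ell_j(y-y'-\tilde y\psi)_j$ in four cases.

- For $j=i$, it equals $-\ell_i(x_i-\tilde x)\le0$.
- For $j\in J\setminus S$, it equals $-x_j'\ell_j(e^{\ell_j-b}-1)$, where $b=\tilde Y\nu_j$ satisfies $|b|\le1$. It is positive only when $\ell_j$ lies between $0$ and $b$. So it is at most $2\tilde Y^2\nu_j^2x_j'$.
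- For $j\in S'\setminus E_s$, it equals $-x_j'\ell_j(e^{\ell_j}-1-b)$, where $b=\tilde y\chi_j/x_j'$ satisfies $|b|\le1/2$. It is positive only when $\ell_j$ lies between $0$ and $\log(1+b)$. So it is at most $2b^2x_j'\le C(1+s)^{-3/2}\chi_j^2$.
- For $j\in E_s$, it is at most $\tilde y|\chi_j\ell_j|$.

Inserting these bounds in (15) and integrating, we get

$$\sup_{s\le\bar t}\mathcal V\le\mathcal V(0)+C+C\Big(\int_0^{\bar t}\log^2(1+s)\sum_{j\in J\setminus S}\nu_j^2x_j'\,ds\Big)^{1/2}+C\int_0^{\bar t}\frac{\|\chi_{E_s}\|}{1+s}\,ds+C\int_0^{\bar t}\|q\|\,ds. \tag{16}$$

*Moment estimates.* By (8), at most $CN\sqrt\theta$ indices satisfy $|z_j|\le2\theta$. Lemma 7 then gives, on $\Omega_i$,

$$|E_s|\le CN\sqrt\theta+\frac{\|y'\|^2}{\theta^2}\le\frac{CN}{(1+s)^{1/4}},$$

$$\sum_{j\in J\setminus S}x_j'\le\frac{w_J^\top x'}\theta+(CN\sqrt\theta)^{1/2}\|y'\|\le\frac{CN}{(1+s)^{9/8}}.$$

The set $E_s$ and the trajectory $x'$ are functions of $W_{JJ}$. We condition on $W_{JJ}$ and apply Minkowski's inequality. On $\Omega_i$, the third and fourth terms on the right of (16) have $L^p$ norm at most $C\sqrt p$. In the same way,

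$$\Big\|1_{\Omega_i}\int_0^{\bar t}|W_{iJ}y'_J|\Big\|_{L^p}\le C\sqrt{p\log\bar t}.$$

The other part of $\int\|q\|$ is at most $C\|M-\bar M\|\sqrt{N\log\bar t}$, which Lemma 4(i) controls. Finally, $\mathcal V(0)\le C(1+|z_i|)$.

We conclude that $|\log(x_i/\tilde x)|\le\Xi_i$ on $[0,\bar t]$, with $\Xi_i$ of the stated form. Statement (a) follows from $\tilde x\ge x_i^\star$, and (b) from $\tilde x\le e^{-sw_i}$ for $i\notin S$. For (c), put $b=u_ix_i^\star-w_i$ and use

$$\frac{e^{bs}}{\tilde x(s)}=\frac1{\tilde x(0)}+u_i\int_0^se^{bs'}ds'.\qquad∎$$

For $i\in S$, statement (a) and the inequality $|a|\le(1+a_-)|e^a-1|$ give, on $\Omega$,

$$|\omega_i|\le(1+\Xi_i)\frac{|y_i|}{x_i^\star},\qquad|\omega_i|\le\Xi_i+\frac{|y_i|}{x_i^\star},\qquad H_i\le\omega_iy_i. \tag{17}$$

The last bound holds because $ae^a\ge e^a-1$.

**Corollary 9.** *In the setting of Proposition 8, for every $\varepsilon>0$ and $1\le s\le N^2$,*

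$$\mathbb E[1_\Omega G(s)]\le C_\varepsilon Ns^{-3+\varepsilon}.$$

*Proof.* Let $s\ge2$. Use the horizon $\bar t=s$, and put $b=(1-\rho)s/3$. If $b|z_i|\ge1+\Xi_i$, then $H_i\le b(y_i^2+w_ix_i)$ by (17). Otherwise,

$$H_i\le|y_i|+x_i^\star\Xi_i\le by_i^2+2(1+\Xi_i)^2/b .$$

Since $-\dot H\ge(1-\rho)(\|y\|^2+w^\top x)$, we obtain on $\Omega$

$$\frac d{ds}(s^3H)\le Cs\sum_i(1+\Xi_i)^2\,1_{\{b|z_i|<1+\Xi_i\}} .$$

By (8), the indices with $|z_i|\le s^{-1+\varepsilon/2}$ contribute at most $C_\varepsilon Ns^{-1+\varepsilon}$ to the expectation of the sum. For the other indices and large $s$, the indicator forces $\xi_i\ge s^{\varepsilon/4}$. Their contribution obeys the same bound, since $\xi_i$ is sub-Gaussian and $\|z\|^2\le CN$.

Integration gives $\mathbb E[1_\Omega H(s)]\le C_\varepsilon Ns^{-2+\varepsilon}$. By (14), $G(s)\le4H(s/2)/s$. Bounded values of $s$ are covered by Lemma 7. ∎

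### 3.5. The exact profile

Let $\varphi(a)=|a|/(e^{|a|}-1)$, with $\varphi(0)=1$.

**Proposition 10.** *In the conditioned model, under (8),*

$$\|y(t)\|^2=\frac\Lambda{u^2t^2}\sum_i\varphi(th_i)^2+o_{\mathbb P}(Nt^{-3}),\qquad\sum_{i\notin S}x_i(t)=\frac1{ut}\sum_{i\notin S}\varphi(th_i)+o_{\mathbb P}(Nt^{-2}).$$

*Proof.* Write $X\preceq Y$ if $\mathbb P(X>t^aY)\to0$ for every $a>0$. When $X$ and $Y$ depend on $s$, the bound is meant simultaneously for all $s$ in the stated range.

Use Proposition 8 with horizon $t$, and set

$$T=t^{7/8},\qquad K=\{i:|z_i|\le t^{-1/2}\},\qquad F=S\setminus K,\qquad V=S^c\setminus K .$$

Take $\Gamma$, $U$ and $u_N$ from Lemma 5, so that $\|U-u_NI\|\preceq t^{-1/4}$. We work on $\Omega\cap\{u/2\le u_N\le1\}$.

Since $\xi_i$ is sub-Gaussian, we can fix $\varepsilon\in(0,1/320]$ such that

$$\mathbb P\big(\Xi_i>\tfrac1{32}\log t\big)\le Ct^{-10\varepsilon}\qquad(i\in K).$$

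Let $K_0=\{i:|z_i|\le t^{-1+\varepsilon}\}$. By (8), $|K_0|\preceq Nt^{-1+\varepsilon}$.

*Preliminary bounds.* For $s\in[T,t]$ and $\theta\in\{t^{-1/2},t^{-1+\varepsilon}\}$,

$$\|y(s)\|^2\preceq Ns^{-3},\qquad\sum_{i:\,z_i>\theta}\omega_i(s)^2\preceq\theta^{-2}Ns^{-3},\qquad\|x_V(s)\|^2\preceq Nt^{-10}. \tag{18}$$

The first bound follows from Corollary 9 at dyadic times and the monotonicity of $G$. For the second, use the first inequality of (17) when $\xi_i\le t^a$ and the second one otherwise, noting that $\mathbb E\sum_i\Xi_i^21_{\{\xi_i>t^a\}}=O(Nt^{-10})$ for each $a>0$. The third follows from (b) and the estimate $\mathbb Ee^{2\Xi_i}\le t^Ce^{C|z_i|\sqrt{\log t}}$. The same argument gives

$$\sum_{i\notin S\cup K_0}(1+w_i)\,x_i(s)\preceq Nt^{-10}\qquad(t/2\le s\le t). \tag{19}$$

*Elimination of the abundant species.* For $b\in\mathbb R^K$, let $\Psi b$ be the vector equal to $b$ on $K$, to $-\Gamma b$ on $F$ and to $0$ on $V$. Then $M\Psi b$ equals $Ub$ on $K$ and $0$ on $F$. Consequently,

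$$\Psi^\top M\Psi=U,\qquad\Psi^\top My=Uy_K+O(\|x_V\|). \tag{20}$$

The defect in the logistic equation is the vector

$$\beta(s)=\log x_K(s)-\log x_K(T)+\int_T^s(w_K+u_Ny_K).$$

We have $\dot\beta=u_Ny_K-(My)_K$ and $\dot\omega_F=-(My)_F$. So (20) gives

$$\dot\beta=\Gamma^\top\dot\omega_F+(u_NI-U)y_K+O(\|x_V\|).$$

Integrating this identity and using (18), we get on $[T,t]$

$$\|\beta\|\preceq\sqrt N\,\big(t^{1/2}T^{-3/2}+t^{-1/4}T^{-1/2}\big)\preceq\sqrt N\,t^{-11/16}.$$

On the other hand, $\int_T^t\|\dot\beta\|\le C\int_T^t\|y\|\preceq\sqrt N\,t^{-7/16}$. Hence

$$\sum_{i\in K}\sup_{[T,t]}\beta_i^2\le2\int_T^t\|\beta\|\,\|\dot\beta\|\preceq Nt^{-9/8}.$$

Let $E$ be the set of $i\in K_0$ for which $\sup_{[T,t]}|\beta_i|>t^{-1/32}$ or $\Xi_i>\frac1{32}\log t$. Then $|E|\preceq Nt^{-1-9\varepsilon}$.

*The marginal species forget their past.* Put $\hat h_i=u_Nx_i^\star-w_i$. The definition of $\beta$ integrates exactly to

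$$\frac{e^{\hat h_is+\beta_i(s)}}{x_i(s)}=\frac{e^{\hat h_iT}}{x_i(T)}+u_N\int_T^se^{\hat h_is'+\beta_i(s')}\,ds' .$$

For $i\in K_0$, define the logistic curve started from infinity by

$$\frac{e^{\hat h_is}}{\hat x_i(s)}=u_N\int_0^se^{\hat h_is'}ds',\qquad\text{so that}\qquad\hat y_i(s):=\hat x_i(s)-x_i^\star=\frac{\varphi(s\hat h_i)}{u_Ns}.$$

Set $\hat y_i=0$ for $i\notin K_0$.

Let $i\in K_0\setminus E$ and $s\in[t/2,t]$. By (c), $e^{\hat h_iT}/x_i(T)\le CTt^{1/32}$. Moreover, the integral of $e^{\hat h_is'}$ is at most $CT$ over $[0,T]$, and at least $t^{1-\varepsilon}/C$ over $[0,s]$. Comparing the last two displays gives

$$x_i(s)=\hat x_i(s)\big(1+O(t^{-1/32})\big).$$

We deduce that, for $s\in[t/2,t]$,

$$\sum_{i\in K_0}\Big(|x_i-\hat x_i|+x_i^\star\Big|\log\frac{x_i}{\hat x_i}\Big|\Big)\preceq Nt^{-2-3\varepsilon}. \tag{21}$$

Indeed, each index outside $E$ contributes at most $Ct^{-1+\varepsilon-1/32}$. By (17), an index in $E$ contributes at most $2|y_i|+2\hat y_i+t^{-1+\varepsilon}\Xi_i$. The sum of these terms is bounded by the Cauchy-Schwarz inequality, using (18), $\hat y_i\le C/t$ and $\sum_{K_0}\Xi_i^2\preceq Nt^{-1+\varepsilon}$.

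*The energy identity.* Estimate (21) does not exclude that a few species carry much of $\|y\|^2$, and it says nothing about $F$. The energy settles both points. Define

$$\hat H=\sum_{i\in K_0}\hat y_i-\sum_{i\in K_0\cap S}x_i^\star\log\frac{\hat x_i}{x_i^\star},\qquad\hat G=u_N\|\hat y\|^2+2w^\top\hat y .$$

By (14) and the logistic equation,

$$G=-\frac{dH}{ds}+w^\top x,\qquad\hat G=-\frac{d\hat H}{ds}+w^\top\hat y .$$

On $[t/2,t]$, (17) and (18) give $\sum_{S\setminus K_0}H_i\le\|\omega_{S\setminus K_0}\|\,\|y\|\preceq Nt^{-2-\varepsilon}$. Together with (19) and (21), this yields

$$|H-\hat H|\preceq Nt^{-2-\varepsilon},\qquad|w^\top x-w^\top\hat y|\preceq Nt^{-3-2\varepsilon}.$$

On the same interval, the second bound in (8) gives $\|\hat y\|^2\le CNt^{-3}$ and $|d\hat G/ds|\le CNt^{-4}$.

Since $G$ is nonincreasing, $G(t)$ is at most its average over $[t-t^{1-\varepsilon/2},t]$. The preceding estimates therefore give $(G(t)-\hat G(t))_+\preceq Nt^{-3-\varepsilon/2}$. Hence, at time $t$,

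$$\big(y^\top My-u_N\|\hat y\|^2\big)_+\preceq Nt^{-3-\varepsilon/2}. \tag{22}$$

Now expand, using (20):

$$\begin{aligned}(y-\Psi\hat y_K)^\top M(y-\Psi\hat y_K)={}&y^\top My-u_N\|\hat y\|^2-2u_N\,\hat y^\top(y-\hat y)\\&+O\Big(\|U-u_NI\|\,\|\hat y\|\,(\|y\|+\|\hat y\|)+\|\hat y\|\,\|x_V\|\Big).\end{aligned}$$

By (21) and $\hat y_i\le C/t$, we have $|\hat y^\top(y-\hat y)|\preceq Nt^{-3-3\varepsilon}$. With (18) and (22), we obtain

$$\|y(t)-\Psi\hat y_K(t)\|^2\preceq Nt^{-3-\varepsilon/2}. \tag{23}$$

Since $\Psi^\top\Psi=I+\Gamma^\top\Gamma$, Lemma 5 gives $\|y(t)\|^2=\Lambda\|\hat y(t)\|^2+o_{\mathbb P}(Nt^{-3})$. Similarly, (19) and (21) give $\sum_{i\notin S}x_i(t)=\sum_{i\notin S}\hat y_i(t)+o_{\mathbb P}(Nt^{-2})$.

It remains to replace $u_N$ by $u$ and to extend the sums beyond $K_0$. As $\varphi$ and its derivative decay exponentially, this changes $t\hat y_i(t)$ by at most $o_{\mathbb P}(1)(1+t|z_i|)^{-2}$, uniformly in $i$. The second bound in (8) concludes. ∎

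### 3.6. End of the proof

By Lemma 3(iii), the expansions of Proposition 10 hold in the original model.

*Parts (i) and (ii).* If $t=o(N)$, Proposition 6 with $k=1,2$ shows that $\frac tN\sum_i\delta_{th_i}$ converges vaguely, in probability, to $p_0$ times Lebesgue measure. If $t=N$, it shows by the method of moments that the number of points $Nh_i$ in any finite union $\mathcal I$ of bounded intervals is asymptotically Poisson with mean $p_0|\mathcal I|$. This implies convergence to $\mathcal X$.

Distant points are negligible, since Lemma 1 gives

$$\lim_{A\to\infty}\limsup_N\ \frac tN\,\mathbb E\Big[1_{\mathcal A_N}\sum_{i:\,|th_i|>A}\varphi(th_i)\Big]=0 .$$

Part (ii) now follows from Proposition 10 at time $sN$. Part (i) follows from the same proposition and the identities

$$\int_0^\infty\varphi=\frac{\pi^2}6,\qquad\int_{\mathbb R}\varphi^2=2\sum_{n\ge2}\frac{2(n-1)}{n^3}=\frac{2\pi^2}3-4\zeta(3).$$

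*Part (iii).* Let $X=\operatorname{diag}(x_S^\star)$. The Jacobian is block triangular, so

$$\lambda_N=\min\Big(\min_{i\notin S}w_i,\ \big\|(M_{SS})^{-1/2}X^{-1/2}\big\|^{-2}\Big).$$

Take $K=\{i:|z_i|\le N^{-1/2}\}$. The block of $(M_{SS})^{-1}$ indexed by $K\cap S$ is the inverse of the corresponding block of $U$. By Lemmas 5 and 3(iii), it equals $u^{-1}I+o_{\mathbb P}(1)$ in norm. The columns of $(M_{SS})^{-1/2}X^{-1/2}$ indexed by $S\setminus K$ form a matrix of norm $O(N^{1/4})$. Since $N\min_Sx_i^\star$ is tight by (ii), we get

$$\big\|(M_{SS})^{-1/2}X^{-1/2}\big\|^{-2}=(u+o_{\mathbb P}(1))\min_{i\in S}x_i^\star .$$

Thus $\lambda_N=(1+o_{\mathbb P}(1))\min_i|h_i|$, and (iii) follows from (ii). ∎

## 4. Proof of Theorem 2

Apart from (5), the law of $\Sigma$ entered the proof of Theorem 1 in five places: Lemma 1, formulas (9) and (10), Lemma 3, the Gaussian estimates of Lemma 4, and the limit of (12). We establish each of them under Assumption 3. The rest of the proof is unchanged.

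### 4.1. The conditioned model

*Lemma 1.* Take

$$\mathcal A_N=\big\{\|\Sigma\|\le\rho,\ r^\top\Sigma r\ge\|r\|^2/(2\kappa)\big\}.$$

Its probability tends to one, since $\kappa P\,r^\top\Sigma r/\|r\|^2$ has the $\chi^2_P$ law. As $r$ is nonnegative, $\|z_+-r\|\le\|z-r\|=\|\Sigma z_+\|$, and so $\|\Sigma r\|\le2\|\Sigma z_+\|$. On $\mathcal A_N$ the spectrum of $\Sigma$ lies in $[0,1]$, whence

$$z_+^\top\Sigma z_+\ge\|\Sigma z_+\|^2\ge\frac{(r^\top\Sigma r)^2}{4\|r\|^2}\ge\frac NC. \tag{24}$$

Removing one species changes $r^\top\Sigma r$ by $O(\sqrt N)$, so (24) also holds for the reduced system. The conditional variance in Appendix A.1 is now $(z_+')^\top\Sigma_{JJ}z_+'/(\kappa P)$. It lies in $[1/C,C]$ on $\mathcal A_N$, which is what that proof requires.

By (24), we may add the condition $\alpha\ge1/C$ to the definitions of regularity and of $\mathcal G_N$. It is preserved by $O(\log N)$ moves.

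*Formulas (9) and (10).* Let $b=Bv/\|Bv\|$, and decompose

$$B^\top B=B^\top bb^\top B+B^\top(I-bb^\top)B .$$

The variables $Bv$ and $B\Pi$ are independent. It follows that $\kappa P\,v^\top\Sigma v$ has the $\chi^2_P$ law and that, given $v^\top\Sigma v=\alpha$, the vector $\Pi\Sigma v$ has the law $\mathcal N(0,\alpha\Pi/(\kappa P))$. Moreover, the second term of the decomposition is independent of $\Sigma v$.

Hence $\Sigma^z=\Pi W\Pi+R_z$, with

$$R_z=\frac{gg^\top}\alpha,\qquad W=\frac{\tilde B^\top\tilde B}{\kappa P},$$

where $\tilde B$ is a standard Gaussian $(P-1)\times N$ matrix. The density $f$ vanishes for $\alpha\le0$, and otherwise

$$\log f(z)=\mathrm{const}-N\log\|z_+\|+\frac{P-N-1}2\log\alpha-\frac{\kappa P\,\|g\|^2}{2\alpha}.$$

Since $\alpha\ge1/C$, this has the smoothness used in Proposition 6. For the same reason, a move still changes $\Sigma^z$ by a matrix of bounded rank and norm $O(N^{-1/2})$.

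*Lemma 3.* Write $\Sigma^z=\hat B^\top\hat B$, where $\hat B$ is $\tilde B\Pi/\sqrt{\kappa P}$ with the row $g^\top/\sqrt\alpha$ appended. Then $\|\Sigma^z\|^{1/2}=\|\hat B\|$ is a convex and $CN^{-1/2}$-Lipschitz function of $\tilde B$.

Let $\hat B_S$ be the submatrix of columns indexed by $S$. The gradient of $\log D_z$ with respect to $\hat B_S$ is $-2\hat B_S(M_{SS})^{-1}$. Its Frobenius norm is at most $C\sqrt N$ on $\{\|\Sigma^z\|\le\rho\}$, so $\log D_z$ is $C$-Lipschitz in $\tilde B$ there. These are the two facts used in Appendix A.2, with $\|\Sigma^z\|^{1/2}$ in place of $\|\Sigma^z\|$.

### 4.2. The Schur complement

*Lemma 4.* Now $\mathcal C=W_{JJ}/(\kappa P)$, so (11) holds, and we set $m_0=1-1/\kappa$. Bernstein's inequality and a net argument give $\|W_{KK}-I/\kappa\|=O_{\mathbb P}(\sqrt{|K|/N})$. Bernstein's inequality also shows that $\sqrt N\,|W_{ii}-1/\kappa|\,1_{\{\|W\|\le1\}}$ is sub-Gaussian. The rows of $R_z$ indexed by $K$ have norm at most $C\|g_K\|$. The proof of Lemma 4 therefore applies.

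*The limit of (12).* By the Marchenko-Pastur theorem [3], the limit $m(\lambda)$ of $|F|^{-1}\operatorname{Tr}(\lambda-W_{FF})^{-1}$ satisfies

$$\lambda=\frac1m+\frac1{\kappa-c\gamma m}.$$

Hence (12) converges, together with its derivative, to

$$\lambda-\frac1\kappa-\frac{c\gamma}\kappa(\lambda m-1)=\frac1m .$$

With $d=\kappa/m-c\gamma$, we find

$$\kappa\lambda=(d+c\gamma)\Big(1+\frac1d\Big),\qquad\Big(\frac1m\Big)'=\frac{d^2}{d^2-c\gamma}.$$

Positivity of the derivative gives $d^2>c\gamma$, and so $d(1)=\delta$ as before. The value and the derivative at $\lambda=1$ are thus the constants $u$ and $\Lambda$ of (6). This completes the proof of Theorem 2. ∎

## Appendix A. Theorem 1: remaining proofs

### A.1. Proof of Lemma 1

Take $\mathcal A_N=\{\|\Sigma\|\le\rho\}$. Equation (2) gives $\|z\|\le\|r\|/(1-\rho)$. It also gives $0\le r\le z_+-\Sigma z_+$ componentwise, so $\|r\|\le2\|z_+\|$. This proves the norm bounds.

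Fix $i$, and let $J$ be its complement. Let $z'$ solve (2) for $(\Sigma_{JJ},r_J)$, and put $\eta=r_i+\Sigma_{iJ}z_+'$. We show that $|z_i|$ and $|\eta|$ are comparable.

The vector $(\eta,z')$ solves (2) up to the error $\eta_+\Sigma e_i$. By contraction, $|z_i|\le C|\eta|$. Conversely, $z_J$ solves (2) for $(\Sigma_{JJ},\,r_J+(z_i)_+\Sigma_{Ji})$, so $\|z_J-z'\|\le C|z_i|$. The $i$-th equation of (2) then gives $|\eta|\le C|z_i|$.

Given $\Sigma_{JJ}$, the variable $\eta$ is Gaussian with mean $r_i$ and variance $\|z_+'\|^2/(\kappa^2N)$. The norm bounds also apply to $z'$, so this variance lies in $[1/C,C]$ on $\mathcal A_N$. The two probability estimates follow from the Gaussian density and tail bounds. ∎

### A.2. Proof of Lemma 3

View $W$ as a function of a standard Gaussian vector. We use two facts.

- The function $\|\Sigma^z\|$ is convex and $CN^{-1/2}$-Lipschitz.
- The function $\log D_z$ is $C$-Lipschitz on $\{\|\Sigma^z\|\le\rho\}$, because the Frobenius norm of $(M_{SS})^{-1}$ is at most $C\sqrt N$ there.

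By Caffarelli's theorem [7], a standard Gaussian measure conditioned on a convex set of positive measure is a $1$-Lipschitz image of the standard Gaussian measure. Gaussian concentration for $\log D_z$ thus gives, for $a\le\rho$,

$$\mathbb E\big[D_z^2\ \big|\ \|\Sigma^z\|\le a\big]\le C\,\mathbb E\big[D_z\ \big|\ \|\Sigma^z\|\le a\big]^2 .$$

With $a=\rho$, this proves (i). With Lemma 2 and the Cauchy-Schwarz inequality, it also gives, for almost every value $z$ of $z(\Sigma)$ and every Borel set $\mathcal S$,

$$\mathbb P\big(\Sigma\in\mathcal S\ \big|\ z(\Sigma)=z,\ \|\Sigma\|\le a\big)\le C\,\mathbb P\big(\Sigma^z\in\mathcal S\ \big|\ \|\Sigma^z\|\le a\big)^{1/2}. \tag{25}$$

Take $a=\rho_1$ and $\mathcal S=\{\|\cdot\|\le\rho_0\}$. Since $\mathbb P(\|\Sigma\|\le\rho_0)\to1$, the left side of (25) is at least $1/2$ for all $z$ outside a set of vanishing probability. For such $z$,

$$\mathbb P\big(\|\Sigma^z\|\le\rho_0\ \big|\ \|\Sigma^z\|\le\rho_1\big)\ge1/C. \tag{26}$$

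The set $\{\|\Sigma^z\|\le\rho_1\}$ contains the neighbourhood of radius $d=\sqrt N/C$ of $\{\|\Sigma^z\|\le\rho_0\}$. Write its probability as $\mathbb P(\bar Z\le b)$. By the Gaussian isoperimetric inequality, the smaller set has probability at most $\mathbb P(\bar Z\le b-d)$. If $b\le0$, the ratio of these two probabilities is at most $e^{-d^2/2}$, which contradicts (26).

Thus $\mathbb P(\|\Sigma^z\|\le\rho_1)\ge1/2$. By concentration, $\mathbb P(\|\Sigma^z\|\le\rho')\to1$ for any $\rho'\in(\rho_1,\rho)$. The other requirements of regularity follow from Lemma 1 and (7), with a tolerance on $|S|/N-\gamma$ that tends to zero slowly enough. This proves (ii).

In (iii), the hypothesis concerns all sequences. The probability of failure in the conditioned model therefore tends to zero uniformly over the $z\in\mathcal G_N$ that satisfy (8). By (25) with $a=\rho$, the probability of failure in the original model is at most $C/L+o(1)$, where $C$ does not depend on $L$. Let $L\to\infty$. ∎

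### A.3. Proof of Lemma 7

The assumptions give $H(0)+G(0)\le CN$. By (14), $H$ is nonincreasing, so the solution is bounded and global.

Put $\ell_i(s)=\log x_i(s)+sw_i-\log|z_i|$. Then $\dot\ell=-My$, and

$$\frac12\frac d{ds}\,\ell^\top M^{-1}\ell=-\sum_i\ell_iy_i .$$

For $i\in S$ we have $\ell_iy_i=\omega_iy_i\ge H_i$. For $i\notin S$ we have $y_i=w_ie^{-sw_i}e^{\ell_i}$, and the inequality $ae^a\ge e^a-1$ gives $\ell_iy_i\ge H_i-w_ie^{-sw_i}$. Hence

$$\int_0^\infty H\le N+C\|\ell(0)\|^2\le CN .$$

The last step uses $\sum_i\log^2|z_i|\le CN$, which follows from (8) and $\|z\|^2\le CN$.

Since $G\le-2\dot H$, an integration by parts gives $\int_0^\infty(1+s)G(s)\,ds\le CN$. The bound on $G$ follows because $G$ is nonincreasing. The bound on $\int\|y\|$ follows from $(1-\rho)\|y\|^2\le G$ and the Cauchy-Schwarz inequality. ∎
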